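\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
{\theorembodyfont{\rmfamily}\newtheorem{remark}{Remark}[section]}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\title{A one-step prediction approach to the Wiener-Hopf equations for time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicting a random variable from the past of a stationary time series leads to the Wiener-Hopf equations. Subba Rao and Yang expressed their solution as a series in the autoregressive coefficients. Their proof, like the Wiener-Hopf technique and prewhitening, starts from the spectral factorization or the Wold representation. In this note we prove their theorem, under the same assumptions, from the Yule-Walker equations alone. By stationarity, a shifted solution satisfies all but one of the shifted equations, and the one-step predictor repairs the remaining one. The factorization is obtained as a by-product.

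We also give a short proof of their error bound for the finite order autoregressive approximation. Baxter's inequality and the decay of the autoregressive coefficients, which they quote, both follow from one application of the Cauchy-Schwarz inequality near the ends of an interval. The resulting bound contains theirs and improves its rate by the square root of the order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Convolution equations on a half-line go back to \cite{wh31}. Their discrete version became a basic tool of time series analysis with the work of \cite{wie49}, because it determines the best linear predictor based on the infinite past. This note gives an elementary proof of the solution formula of \cite{sy23}. We begin by recalling the problem and the existing ways of solving it.

Let $\{X_t:t\in\mathbb{Z}\}$ be a real, centered, weakly stationary time series on $(\Omega,\mathcal{F},P)$, with autocovariances $c(r)$ and spectral density $f(\omega)=\sum_{r}c(r)e^{ir\omega}$ bounded away from zero and infinity. Write $\mathcal{H}_0$ for the closed span of $\{X_t:t\leq0\}$. The coefficients of the projection $P_{\mathcal{H}_0}(Y)=\sum_{j\geq0}h_jX_{-j}$ of a real, square integrable variable $Y$ satisfy
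\begin{equation}\label{eq:WH}
g_\ell=\sum_{j=0}^\infty h_jc(\ell-j)\qquad \ell\geq0,
\end{equation}
with $g_\ell=\cov(Y,X_{-\ell})$. The problem is to recover $H(\omega)=\sum_{j\geq0}h_je^{ij\omega}$ from $G(\omega)=\sum_{\ell\geq0}g_\ell e^{i\ell\omega}$.

The classical methods first factorize $f=\sigma^2|\psi|^2$, where both $\psi$ and $\phi=1/\psi=1-\sum_{j\geq1}\phi_je^{ij\omega}$ involve only non-negative frequencies. The Wiener-Hopf technique divides by the conjugate factor $\psi^*$ and separates the frequencies. Prewhitening (\cite{bs50}, \cite{zr50}) expands the projection in the Wold innovations. The operator version splits the Toeplitz matrix into triangular factors (\cite{kre58}, \cite{csw59}, \cite{wid60}). Each gives $H=\sigma^{-2}\phi[\phi^*G]_+$, where $[\cdot]_+$ deletes the negative frequencies.

The main theorem of \cite{sy23} is their Theorem 2.1, restated for a general right hand side as their Theorem 2.2. It gives two equivalent expansions of $H$, one of which is
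\begin{equation}\label{eq:main}
H(\omega)=\sigma^{-2}\phi(\omega)\sum_{\ell=0}^\infty g_\ell\Big(e^{i\ell\omega}-\sum_{s=1}^\ell\phi_se^{i(\ell-s)\omega}\Big).
\end{equation}
They extend (\ref{eq:WH}) to negative $\ell$ by means of multi-step forecasts, write these forecasts in terms of the moving average and autoregressive coefficients, rearrange the resulting sums and deconvolve. The shortest earlier route that we know of is to take the classical solution and expand $[\phi^*G]_+$, as in their Lemma 2.1. This takes only a few lines once the factorization is granted, but the factorization is what inverts the Toeplitz matrix, and it is imported from Szeg\H{o}'s theory or from the Wold decomposition.

In Section \ref{sec:onestep} we obtain (\ref{eq:main}) in one paragraph without that input. We use no moving average representation, no multi-step forecast and no rearrangement of a double series. Only two features of the covariance matrix enter: it is symmetric, and it is unchanged when its first row and column are deleted. The device of comparing a solution with its shift is not ours. For finite Toeplitz matrices it underlies the recursion of \cite{tre64}, the formula of \cite{gs72} and the displacement method of \cite{kkm79}. Our observation is that on the half-line, where there is just one boundary term, this device proves the whole theorem, and the terms of (\ref{eq:main}) are its successive steps.

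In Section \ref{sec:approx} we turn to the approximation theorem of \cite{sy23}, their Theorem 3.1. Its original proof quotes two further results, the inequality of \cite{bax62,bax63} and the weighted summability of $\{\phi_j\}$ (see \cite{cp93}). We deduce both from one short lemma and obtain a sharper bound. Nothing beyond elementary Hilbert space theory and Fourier series is assumed in either section. The remaining details are collected in the Appendix.

\section{A one-step prediction approach}\label{sec:onestep}

\subsection{Notation and assumptions}\label{sec:notation}

We write $z=e^{i\omega}$, often omit the argument $\omega$, and denote complex conjugation by $*$. The space $L_2=L_2([0,2\pi))$ has the inner product $\langle U,V\rangle=(2\pi)^{-1}\int_0^{2\pi}UV^*d\omega$ and norm $\|\cdot\|_2$. Let $\ell_2^+$ be the space of square summable sequences $(u_j;j\geq0)$ and $L_2^+$ the space of the corresponding \emph{causal} functions $U=\sum_{j\geq0}u_jz^j$. Thus $[\cdot]_+$ is the orthogonal projection onto $L_2^+$.

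\begin{assumption}\label{assum:A}
The sequence $\{c(r)\}$ is real, symmetric and square summable, and $f=\sum_{r\in\mathbb{Z}}c(r)z^r$.
\begin{itemize}
\item[(i)] There are constants $m$ and $M$ with $0<m\leq f\leq M<\infty$.
\item[(ii)] $\sum_{r\in\mathbb{Z}}|r|^K|c(r)|<\infty$ for some $K\geq1$.
\end{itemize}
\end{assumption}
Part (ii) plays no role until Section \ref{sec:approx}.

Define $TU=[fU]_+$ on $L_2^+$. The matrix of $T$ is $(c(\ell-j);\ell,j\geq0)$, so (\ref{eq:WH}) reads $TH=G$. As $\langle TU,V\rangle=\langle fU,V\rangle$, the operator $T$ is self-adjoint and $m\leq T\leq M$. It therefore has the bounded inverse $M^{-1}\sum_{n\geq0}(1-T/M)^n$, whose matrix is real and symmetric.

The autoregressive coefficients and the one-step prediction variance are defined by the Yule-Walker equations
\begin{equation}\label{eq:YW}
T\phi=\sigma^2,\qquad \phi=1-\sum_{j=1}^\infty\phi_jz^j\in L_2^+.
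\end{equation}
Their unique solution is $\sigma^{-2}=\langle T^{-1}1,1\rangle>0$ and $\phi=\sigma^2T^{-1}1$. We also put
\begin{equation*}
\psi=\sigma^{-2}f\phi^*\qquad\text{and}\qquad\tau_\ell=\sum_{s=1}^\infty\phi_{\ell+s}z^s\quad(\ell\geq0).
\end{equation*}
In \cite{sy23} the tail $\tau_\ell$ is written $\phi_\ell(\omega)$, and $\sigma^2,\phi,\psi$ are defined through the spectral factorization. We check below that the definitions agree.

\subsection{Solving the equations using the one-step predictor}\label{sec:shift}

Let $D_\ell=T^{-1}z^\ell$, so that $D_0=\sigma^{-2}\phi$, and fix $\ell\geq1$. The function $fD_{\ell-1}$ is $z^{\ell-1}$ plus negative powers of $z$. Hence $fzD_{\ell-1}$ is $z^\ell$ plus non-positive powers, and $T(D_\ell-zD_{\ell-1})$ is a constant. By (\ref{eq:YW}), $D_\ell-zD_{\ell-1}=\kappa\phi$ for some number $\kappa$. Comparing constant terms and using the symmetry of $T^{-1}$,
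\begin{equation*}
\kappa=\langle D_\ell,1\rangle=\langle z^\ell,D_0\rangle=-\sigma^{-2}\phi_\ell.
\end{equation*}
Thus $D_\ell=zD_{\ell-1}-\sigma^{-2}\phi_\ell\,\phi$. By induction and the continuity of $T^{-1}$,
\begin{equation}\label{eq:key}
D_\ell=\sigma^{-2}\phi\,\Big(z^\ell-\sum_{s=1}^\ell\phi_sz^{\ell-s}\Big)
\qquad\text{and}\qquad
T^{-1}G=\sum_{\ell=0}^\infty g_\ell D_\ell\quad\text{in }L_2
\end{equation}
for every $G=\sum_{\ell\geq0}g_\ell z^\ell\in L_2^+$. This solves the Wiener-Hopf equations.

The other form of the solution involves $\psi$, which we identify by an argument in the style of \cite{hl58}. By (\ref{eq:YW}), $\psi$ is causal with constant term one. So the integrable function $\psi\phi=\sigma^{-2}f|\phi|^2$ has constant term one and no negative frequencies. It is real, so it has no positive frequencies either. Therefore, almost everywhere,
\begin{equation}\label{eq:fact}
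\psi\phi=1\qquad\text{and}\qquad f=\sigma^2|\phi|^{-2}=\sigma^2|\psi|^2.
\end{equation}
In particular, $\phi$ and $\psi$ are bounded. Conversely, any factorization (\ref{eq:fact}) by causal functions with constant term one gives $f\phi=\sigma^2\psi^*$, and hence (\ref{eq:YW}). So the two definitions of $\sigma^2,\phi,\psi$ agree. The polynomial in (\ref{eq:key}) equals $z^\ell\phi^*+\tau_\ell^*$, and (\ref{eq:fact}) now gives
\begin{equation}\label{eq:key2}
D_\ell=\frac{z^\ell+\psi^*\tau_\ell^*}{f}.
\end{equation}
In the language of prediction, (\ref{eq:key}) and (\ref{eq:key2}) are the main theorem.

\begin{theorem}[Subba Rao and Yang]\label{thm:wiener}
Let the spectral density of $\{X_t\}$ satisfy Assumption \ref{assum:A}(i). Let $Y\in L_2(\Omega,\mathcal{F},P)$ and $g_\ell=\cov(Y,X_{-\ell})$. Then $P_{\mathcal{H}_0}(Y)$ has a unique mean square convergent expansion $\sum_{j\geq0}h_jX_{-j}$, both $(h_j)$ and $(g_\ell)$ belong to $\ell_2^+$, and
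\begin{align}
H(\omega)&=\frac{\sum_{\ell=0}^\infty g_\ell\big(e^{i\ell\omega}+\psi(\omega)^*\tau_\ell(\omega)^*\big)}{f(\omega)}\label{eq:H1}\\
&=\sigma^{-2}\phi(\omega)\sum_{\ell=0}^\infty g_\ell\Big(e^{i\ell\omega}-\sum_{s=1}^\ell\phi_se^{i(\ell-s)\omega}\Big).\label{eq:H2}
\end{align}
Both series converge in $L_2$.
\end{theorem}
\noindent PROOF. Completed in Appendix \ref{sec:proof}. \hfill$\Box$

\subsection{General right hand sides}\label{sec:general}

No random variable appeared in the derivation of (\ref{eq:key}). The general equations therefore require no further construction.

\begin{theorem}[Subba Rao and Yang]\label{thm:general}
Under Assumption \ref{assum:A}(i), for each $(g_\ell)\in\ell_2^+$ the system (\ref{eq:WH}) has exactly one solution in $\ell_2^+$. It is given by (\ref{eq:H1}) and (\ref{eq:H2}), with both series converging in $L_2$.
\end{theorem}
\noindent PROOF. Completed in Appendix \ref{sec:proof}. \hfill$\Box$

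\vspace{1em}

Uniqueness has to be understood within $\ell_2^+$, as it implicitly is in \cite{sy23}. For example, if $f=5-4\cos\omega$, then $h_j=2^{j+1}-2^{-j-1}$ solves the homogeneous system.

\begin{remark}[The classical solution and the inverse matrix]
The polynomial in (\ref{eq:key}) is $[\phi^*z^\ell]_+$. As $\phi$ is bounded, the series in (\ref{eq:H2}) sums to $[\phi^*G]_+$, and we recover the classical solution. Moreover, by symmetry the coefficients of $D_k$ form the $k$th row of $T^{-1}$, so (\ref{eq:key}) and (\ref{eq:key2}) describe that row. These two statements are Lemma 2.1 and Corollary 2.1 of \cite{sy23}.
\end{remark}

\begin{remark}[Vector time series]
The shift argument also applies to $g_\ell=\sum_{j\geq0}C(\ell-j)h_j$, where the $C(r)=C(-r)'$ are real $d\times d$ matrices and the eigenvalues of $\sum_rC(r)z^r$ lie in $[m,M]$. Let $T$ act on each column of a matrix function and put $D_\ell=T^{-1}(z^\ell I_d)$. The constant term of $D_0$ is a positive definite matrix $\Sigma^{-1}$, and we set $\Phi=D_0\Sigma=I_d-\sum_{j\geq1}\Phi_jz^j$. As before, $D_\ell-zD_{\ell-1}=\Phi\kappa$, and symmetry gives $\kappa=-\Sigma^{-1}\Phi_\ell'$. Hence
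\begin{equation*}
H=\sum_{\ell=0}^\infty\Phi\,\Sigma^{-1}\Big(z^\ell I_d-\sum_{s=1}^\ell\Phi_s'z^{\ell-s}\Big)g_\ell.
\end{equation*}
This extends (\ref{eq:H2}) in the direction suggested in Remark 2.4 of \cite{sy23}, without a matrix factorization theorem.
\end{remark}

\section{Approximation by finite order autoregressions}\label{sec:approx}

For $U=\sum_{j\in\mathbb{Z}}u_jz^j$ and $I\subset\mathbb{Z}$, write $[U]_I=\sum_{j\in I}u_jz^j$ and $\|U\|_1=\sum_j|u_j|$. Then $\|UV\|_1\leq\|U\|_1\|V\|_1$. For $s\geq0$, let $\W_s$ be the class of $U$ with $\sum_j(1+|j|)^s|u_j|<\infty$. It is closed under products, since $1+|j+k|\leq(1+|j|)(1+|k|)$.

The best fitting AR$(p)$ polynomial $\phi^{(p)}=1-\sum_{j=1}^p\phi_{p,j}z^j$ and its prediction variance $\sigma_p^2$ solve the finite Yule-Walker equations
\begin{equation}\label{eq:YWp}
[f\phi^{(p)}]_{[0,p]}=\sigma_p^2.
\end{equation}
\cite{sy23} approximate $H$ by using this model in (\ref{eq:H1}). That is, they replace $f$ by $\sigma_p^2|\phi^{(p)}|^{-2}$, $\psi$ by $1/\phi^{(p)}$, and $\tau_\ell$ by $\tau_{p,\ell}=\sum_{s=1}^{p-\ell}\phi_{p,\ell+s}z^s$. After cancellation, the approximation is
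\begin{equation}\label{eq:Hp}
H_p=\sigma_p^{-2}\phi^{(p)}\Big(\phi^{(p)*}G+\sum_{\ell=0}^{p-1}g_\ell\tau_{p,\ell}^*\Big).
\end{equation}

To compare $H_p$ with $H$ pointwise we need to control sums of absolute values of coefficients, whereas $f\geq m$ controls only sums of squares. The next lemma passes from one to the other. As in \cite{sy23}, we complete a system of equations on an interval $I$ to the whole line and divide by $f$. However, we do not compute the added terms. It is enough to note that a shift by $r$ moves at most $|r|$ coefficients out of $I$.

\begin{lemma}\label{lem:edge}
Under Assumption \ref{assum:A}(i,ii), $1/f\in\W_K$. Moreover, for every finite or infinite interval $I\subset\mathbb{Z}$ and every $U\in L_2$ with $U=[U]_I$,
\begin{equation*}
\|U\|_1\leq C_0\,\|[fU]_I\|_1,\qquad\text{where}\quad
C_0=\|1/f\|_1\Big(1+\frac1m\sum_{r\in\mathbb{Z}}|r|^{1/2}|c(r)|\Big).
\end{equation*}
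\end{lemma}
\noindent PROOF. Given in Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

The choices $I=[0,\infty)$ and $I=[1,p]$ yield the decay of the autoregressive coefficients and Baxter's inequality, respectively.

\begin{corollary}\label{cor:baxter}
Under Assumption \ref{assum:A}(i,ii), $\sum_{j\geq1}j^K|\phi_j|<\infty$ and
\begin{equation*}
\sum_{j=1}^p|\phi_{p,j}-\phi_j|\leq C_0\|f\|_1\sum_{j>p}|\phi_j|\qquad\text{for every }p\geq1.
\end{equation*}
\end{corollary}
\noindent PROOF. Given in Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

In particular, $f$, $\phi$ and $\psi$ are continuous, so (\ref{eq:fact}) holds everywhere, and $\sum_\ell|\tau_\ell(\omega)|\leq\sum_jj|\phi_j|<\infty$. Thus (\ref{eq:H1}) and (\ref{eq:Hp}) assign values to $H(\omega)$ and $H_p(\omega)$ wherever the series $G(\omega)$ converges. The bound below holds at each such point. It holds almost everywhere if the three functions are read as elements of $L_2$.

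\begin{theorem}[Approximation theorem]\label{thm:approx}
Let Assumption \ref{assum:A}(i,ii) hold, let $(g_\ell)\in\ell_2^+$, and put $B_p=\sup_{k\geq0}\sum_{\ell=k}^{k+p-1}|g_\ell|$. There is a constant $C$, depending only on $f$ and $K$, such that for all $p\geq1$
\begin{equation*}
|H(\omega)-H_p(\omega)|\leq Cp^{-K}\big(B_p+|G(\omega)|\big).
\end{equation*}
\end{theorem}
\noindent PROOF. Given in Appendix \ref{sec:proof}. \hfill$\Box$

\vspace{1em}

Since $B_p\leq p\sup_s|g_s|$, this contains the bound $C[p^{-K+1}\sup_s|g_s|+p^{-K}|G(\omega)|]$ of \cite{sy23}, who assume $K>1$. Since also $B_p\leq p^{1/2}\|G\|_2$, the error at a fixed $\omega$ is in fact $O(p^{-K+1/2})$ under the same hypotheses.

\begin{remark}[Other proofs of Baxter's inequality]
The conclusions of Lemma \ref{lem:edge} and Corollary \ref{cor:baxter} are known, up to the value of the constant. For long finite intervals the inequality is due to \cite{bax63}, whose proof uses the factorization. \cite{yan23} gives a version for multi-step predictors, and \cite{grs06} obtain uniform bounds for finite sections from inverse-closed Banach algebras. Baxter's theorem needs only summable autocovariances, and we do not reprove it in that generality. Our argument is short because it uses the moment condition that the approximation theorem already assumes. The differentiation step in the proof of Lemma \ref{lem:edge} is standard; see \cite{gk10} for an abstract form.
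\end{remark}

\appendix

\section{Proofs}\label{sec:proof}

\noindent{\bf PROOF of Theorems \ref{thm:wiener} and \ref{thm:general}}\hspace{0.3em}
The unique solution of $TH=G$ in $L_2^+$ is $H=\sum_\ell g_\ell D_\ell$, by (\ref{eq:key}). Multiplication by the bounded functions $f$ and $\sigma^2\psi$ preserves convergence in $L_2$. So (\ref{eq:key2}) gives (\ref{eq:H1}), and (\ref{eq:key}) gives (\ref{eq:H2}). This proves Theorem \ref{thm:general}.

For a polynomial $U=\sum_{j\geq0}u_jz^j$ with real coefficients,
\begin{equation*}
m\|U\|_2^2\leq\Ex\Big|\sum_ju_jX_{-j}\Big|^2=\langle TU,U\rangle\leq M\|U\|_2^2.
\end{equation*}
Hence a series $\sum_{j\geq0}u_jX_{-j}$ converges in mean square exactly when $(u_j)\in\ell_2^+$, and its sum determines its coefficients. These sums form a closed subspace, which must be $\mathcal{H}_0$. Thus $(h_j)$ exists, is unique, and lies in $\ell_2^+$. Finally, $g_\ell=\cov(P_{\mathcal{H}_0}(Y),X_{-\ell})=\sum_jh_jc(\ell-j)$ is the $\ell$th coefficient of $TH\in L_2^+$. So $(g_\ell)\in\ell_2^+$, and Theorem \ref{thm:general} applies. \hfill$\Box$

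\vspace{1em}

\noindent{\bf PROOF of Lemma \ref{lem:edge}}\hspace{0.3em}
As $K\geq1$ and $f\geq m$, the function $1/f$ is continuously differentiable. Its Fourier coefficients $\gamma(r)$ therefore satisfy $\sum_rr^2\gamma(r)^2<\infty$, and $1/f\in\W_0$ by the Cauchy-Schwarz inequality. If $1/f\in\W_s$ with $0\leq s\leq K-1$, then $(1/f)'=-f'\cdot(1/f)^2\in\W_s$, so $1/f\in\W_{s+1}$. Taking $s=0,1,\ldots,\lfloor K\rfloor-1$ and then $s=K-1$ gives $1/f\in\W_K$.

Put $V=[fU]_I$, which we may assume has $\|V\|_1<\infty$, and let
\begin{equation*}
R=fU-V=\sum_{r\in\mathbb{Z}}c(r)[z^rU]_{\mathbb{Z}\setminus I}.
\end{equation*}
The function $[z^rU]_{\mathbb{Z}\setminus I}$ has at most $|r|$ non-zero coefficients. By the Cauchy-Schwarz inequality,
\begin{equation*}
\|R\|_1\leq\|U\|_2\sum_{r\in\mathbb{Z}}|r|^{1/2}|c(r)|.
\end{equation*}
Also $m\|U\|_2^2\leq\langle fU,U\rangle=\langle V,U\rangle\leq\|V\|_1\|U\|_2$, so $\|U\|_2\leq\|V\|_1/m$. The lemma now follows from $U=(V+R)/f$. \hfill$\Box$

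\vspace{1em}

\noindent{\bf PROOF of Corollary \ref{cor:baxter}}\hspace{0.3em}
Take $I=[0,\infty)$ and $U=\phi$ in Lemma \ref{lem:edge}. By (\ref{eq:YW}), $\|\phi\|_1\leq C_0\sigma^2$. Hence $\psi=\sigma^{-2}f\phi^*=\sum_{k\geq0}\psi_kz^k$ also has summable coefficients. From $\phi=\sigma^2\psi^*/f$ we read off $\phi_j=-\sigma^2\sum_{k\geq0}\psi_k\gamma(j+k)$ for $j\geq1$. Since $j\leq j+k$,
\begin{equation*}
\sum_{j\geq1}j^K|\phi_j|\leq\sigma^2\|\psi\|_1\sum_{r\geq1}r^K|\gamma(r)|<\infty.
\end{equation*}
Next take $I=[1,p]$ and $U=\phi^{(p)}-[\phi]_{[0,p]}$. By (\ref{eq:YW}) and (\ref{eq:YWp}), $[f\phi]_I=[f\phi^{(p)}]_I=0$. Thus $[fU]_I=\big[f\,[\phi]_{(p,\infty)}\big]_I$, and so $\|[fU]_I\|_1\leq\|f\|_1\sum_{j>p}|\phi_j|$. Lemma \ref{lem:edge} gives the stated inequality. \hfill$\Box$

\vspace{1em}

\noindent{\bf PROOF of Theorem \ref{thm:approx}}\hspace{0.3em}
Fix $p$ and $\omega$. For $A=\sum_{j\geq0}a_jz^j\in\W_1$ define
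\begin{equation*}
N(A)=\sum_{j\geq0}\Big(1+\frac jp\Big)|a_j|,\qquad
L(A)=\sum_{j\geq0}a_jz^{-j}\Big(G-\sum_{\ell=0}^{j-1}g_\ell z^\ell\Big).
\end{equation*}
Splitting into blocks of length $p$ shows that $\sum_{\ell<j}|g_\ell|\leq(1+j/p)B_p$. Therefore
\begin{equation}\label{eq:Lbound}
|A|\leq N(A)\qquad\text{and}\qquad|L(A)|\leq N(A)\,(B_p+|G|).
\end{equation}
Interchanging absolutely convergent sums gives $L(\phi)=\phi^*G+\sum_\ell g_\ell\tau_\ell^*$, and similarly for $\phi^{(p)}$. So (\ref{eq:H1}) and (\ref{eq:Hp}) say that $H=\sigma^{-2}\phi L(\phi)$ and $H_p=\sigma_p^{-2}\phi^{(p)}L(\phi^{(p)})$. With $\Delta=\phi-\phi^{(p)}$,
\begin{equation}\label{eq:split}
H-H_p=(\sigma^{-2}-\sigma_p^{-2})\,\phi L(\phi)+\sigma_p^{-2}\Delta L(\phi)+\sigma_p^{-2}\phi^{(p)}L(\Delta).
\end{equation}
For $j>p$ we have $1\leq j/p\leq(j/p)^K$. Hence, by Corollary \ref{cor:baxter},
\begin{equation*}
N(\Delta)\leq2\big(C_0\|f\|_1+1\big)\sum_{j>p}(j/p)^K|\phi_j|=O(p^{-K}),
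\end{equation*}
and $N(\phi)$ and $N(\phi^{(p)})$ are bounded uniformly in $p$. Finally, (\ref{eq:YW}) and (\ref{eq:YWp}) give
\begin{equation*}
\sigma^2=\langle f\phi,\phi\rangle\geq m,\qquad
\sigma_p^2=\langle f\phi^{(p)},\phi^{(p)}\rangle\geq m,\qquad
|\sigma^2-\sigma_p^2|=|\langle f\Delta,1\rangle|\leq MN(\Delta).
\end{equation*}
By (\ref{eq:Lbound}), each of the three terms in (\ref{eq:split}) is at most $p^{-K}(B_p+|G|)$ times a constant that depends only on $f$ and $K$. \hfill$\Box$

\end{document}
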